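# Regular families of Bayesian networks that respect Markov equivalence reduce to multinomial and Gaussian ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Essential graphs and standard imsets represent Bayesian network models only if Markov equivalent graphs define the same model. This holds for multinomial and for linear Gaussian networks. We prove a converse. We consider families of strictly positive conditional densities that are given for any number of variables, treat variables of the same type alike, and allow a parent to have no effect. Suppose such a family respects Markov equivalence, and that its model for two variables of each type is a smooth finite-dimensional manifold near some i.i.d. distribution. Then every variable has a finite-valued statistic and a vector statistic which carry all its dependence on the other variables. The vector statistics are jointly Gaussian and independent of the finite-valued ones. No exponential or functional form is assumed.

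Without the manifold assumption, we show that one smooth regression on a one-to-one function of a variable, whose distribution is neither Gaussian nor symmetric about zero, forces such a family to be dense in all distributions of variables of that type.

## 1 Introduction

This paper is motivated by structural learning of Bayesian networks. Different acyclic directed graphs may encode the same conditional independence statements, so many learning methods work with equivalence classes of graphs. A class can be stored as its essential graph (Andersson et al., 1997) or as an integer vector, its standard imset (Studený, 2005). Studený and Vomlel (2004) showed how to pass from one to the other, with a view to a wholly algebraic learning method. Such a method would exploit the fact that the usual quality criteria are affine functions of the standard imset.

This approach has a statistical premise. Once a class of conditional distributions is chosen for each node, equivalent graphs must give the same joint distributions. The premise appears as covered-arc-reversal equivalence in (Heckerman and Geiger, 1995) and as complete model equivalence in (Geiger and Heckerman, 2002). It is closely related to the notions of a cut (Barndorff-Nielsen, 1978) and of a strong meta Markov model (Dawid and Lauritzen, 1993). The standard examples are probability tables and linear Gaussian regressions. One would like further examples, for counts, for angles, and for a mixture of discrete and continuous variables.

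Earlier negative results treat one functional form at a time. They cover linear non-Gaussian models (Shimizu et al., 2006), additive noise models (Hoyer et al., 2009; Peters et al., 2014), post-nonlinear models (Zhang and Hyvärinen, 2009) and Poisson networks (Park and Raskutti, 2015). Within those forms they prove more than we do, namely that the graph is identifiable, with some exceptions. To our knowledge, it has not been determined which forms satisfy the premise.

Our main result is that, under a regularity condition on two variables, every such family is contained in one built from the two standard examples. The idea of the proof is to compute with the networks themselves. Many weak children of a variable act as one Gaussian measurement of it. If arrows can be reversed, then the posterior distribution given this measurement can be attached to other parents. This produces something like a unit of a neural network. Finite dimension then forces the unit to be linear in every direction in which the variable takes infinitely many values.

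Section 2 fixes the concepts and Section 3 states the theorems. In Section 4 we find the statistics through which variables interact, and in Section 5 we construct the units, called gates. Section 6 completes the proof of the main theorem. Section 7 applies it to particular sample spaces, and Section 8 deals with families of unrestricted dimension.

## 2 Basic concepts

### 2.1 Graphs and imsets

All graphs are acyclic directed graphs over a finite set $N$ of variables. The parent set of $a$ is $pa_G(a)$. Two graphs are *Markov equivalent* if they encode the same conditional independence statements. By Corollary 7.1 in (Studený, 2005), this happens iff they have the same *standard imset*

$$u_G=\delta_N-\delta_\emptyset+\sum_{a\in N}\{\delta_{pa_G(a)}-\delta_{\{a\}\cup pa_G(a)}\},$$

where $\delta_A$ is the unit vector indexed by $A\subseteq N$. All complete graphs over $N$ are equivalent.

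### 2.2 Families

Every variable has a *type*, and there are infinitely many variables of each type. Variables of one type share a standard Borel sample space with a $\sigma$-finite reference measure. A *family* $\mathcal K$ assigns to each variable $a$ and each finite set $C$ of other variables a non-empty class $\mathcal K(a|C)$ of conditional densities $k(x_a|x_C)$. We always require:

- **(F1)** the densities are strictly positive,
- **(F2)** the classes are preserved by every renaming of variables that preserves types,
- **(F3)** $\mathcal K(a|C)\subseteq\mathcal K(a|C')$ whenever $C\subseteq C'$.

The *model* $M_G$ consists of the products $\prod_a k_a$ with $k_a\in\mathcal K(a|pa_G(a))$. Let $\bar M_G$ be the set of strictly positive densities in its $L^1$-closure. We call the family *reversible* if, over every finite $N$,

$$u_G=u_H\quad\Longrightarrow\quad \bar M_G=\bar M_H .$$

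This is weaker than asking for $M_G=M_H$.

**Remark.** Suppose equivalent graphs have equal models. Let $t_D(S)$ be the maximized log-likelihood of a database $D$ in the complete model over $S$, and assume these numbers are finite. Then the maximized log-likelihood of $G$ is $t_D(N)-\sum_S t_D(S)\,u_G(S)$. This is the affine form used in the algebraic approach.

### 2.3 Smooth curves

Densities $p_t$, for $t$ near $0$, form a *smooth curve* with *score* $g$ if $(\sqrt{p_t}-\sqrt{p_0})/t\to g\sqrt{p_0}/2$ in $L^2$. If $p_0$ is a product density of a pair $(x,y)$, the *interaction part* of $g$ is

$$g^\circ=g-E[g|x]-E[g|y],$$

with expectations under $p_0$. We use two standard facts.

**(A)** The distributions of any statistic along a smooth curve form a smooth curve. Its score is the conditional expectation of $g$ given the statistic (Le Cam and Yang, 1988).

**(B)** Let $k_m$ be densities with respect to a probability measure $\mu$, with $\sqrt m(\sqrt{k_m}-1)\to g/2$ in $L^2(\mu)$. Under $\mu^m$,

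$$\sum_{j\le m}\ln k_m(y_j)=m^{-1/2}\sum_{j\le m}g(y_j)-\tfrac12\int g^2d\mu+o_P(1).$$

The laws $(k_m\mu)^m$ are contiguous to $\mu^m$. If $e$ is a vector of centred orthonormal functions, then under these laws $m^{-1/2}\sum_j e(y_j)$ converges in distribution to $\mathcal N(\int eg\,d\mu,I)$. See § 3.10 of (van der Vaart and Wellner, 1996).

### 2.4 Regularity

A family is *regular* if the following holds for each type. Let $a,b$ be two variables of the type. There is $\nu\in\mathcal K(a|\emptyset)$ and a homeomorphism $\theta\mapsto p_\theta$, from a neighbourhood of $0$ in a Euclidean space onto an $L^1$-neighbourhood of $p_0=\nu\otimes\nu$ in $M_{a\to b}$, such that $\theta\mapsto\sqrt{p_\theta}\in L^2$ is continuously differentiable with injective derivative at $0$.

This is the usual notion of a regular parametric model, required near one point only. It assumes nothing about nodes with several parents, or about arrows between different types.

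## 3 Main results

**Theorem 1** Let $\mathcal K$ be a regular reversible family. For each type there is a measurable map $s$ into a finite set and a measurable map $z$ into a Euclidean space, possibly of dimension zero, such that under every $p\in\bar M_G$, for every graph $G$:

(a) the vector $(z(x_a))_{a\in N}$ has a non-degenerate Gaussian distribution,

(b) this vector is independent of $(s(x_a))_{a\in N}$,

(c) given all the pairs $(s(x_a),z(x_a))$, the variables are independent, and the conditional distribution of each depends only on its own pair.

Thus every member of $\mathcal K(a|C)$ generates $x_a$ in three steps. It draws $s(x_a)$ from a table indexed by the values of $s$ at the parents. Independently, it draws $z(x_a)$ from a linear Gaussian regression on the values of $z$ at the parents. It then completes $x_a$ without looking at the parents.

Conversely, all tables and all linear Gaussian regressions, with any fixed class of completions satisfying (F1), form a reversible family. The theorem says that every regular reversible family lies inside one of these.

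**Corollary 1** Let $\mathcal K$ be regular. Suppose that over every $N$ there is a criterion $Q(G,D)$ which depends on $G$ only through $u_G$. Suppose also that, for samples from any $p\in M_G\setminus\bar M_H$, the probability of $Q(G,D)>Q(H,D)$ tends to one. Then the conclusion of Theorem 1 holds.

Indeed, no such $p$ can exist when $u_G=u_H$, so the family is reversible.

The second theorem needs no regularity.

**Theorem 2** Let $\mathcal K$ be reversible and $\nu\in\mathcal K(a|\emptyset)$. Suppose that for some $b$ there are $k_t\in\mathcal K(b|\{a\})$ such that $\nu(x)k_t(y|x)$ is a smooth curve starting at a product density. Suppose its score is $f(x)e(y)$, with $e$ centred and of variance one, and that $f$ is neither constant nor Gaussian under $\nu$. Let $G$ be a complete graph over variables of the type of $a$.

If the distribution of $f$ is not symmetric about zero, then $\bar M_G$ contains every strictly positive density of the form

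$$\rho\big((f(x_i))_{i\in N}\big)\prod_{i\in N}\nu(x_i).$$

If it is symmetric, then $\bar M_G$ contains those with $\rho(-v)=\rho(v)$.

If $f$ is one-to-one, the first case gives all strictly positive densities.

**Example** Theorem 2 applies, with $f(x)=x$, to a Poisson root and Poisson regressions with mean $\exp(\beta+tx)$. It also applies to regressions $y=tx+\varepsilon$, where $x$ is skewed with finite variance and $\varepsilon$ has finite Fisher information. A family containing either of these is dense for that type, or it is not reversible.

**Example** No fixed number $n\ge3$ of variables suffices in Theorem 1. Let $\nu$ be uniform on $[-1,1]$. Give nodes with fewer than $n-1$ parents the single density $\nu$. Give nodes with $n-1$ parents the densities $\nu\cdot(1+\theta x_1\cdots x_n)$, $|\theta|<1$. On $n$ variables the model depends only on $u_G(N)$, so equivalent graphs have equal models. However, the variables are pairwise independent, so (a)–(c) would force $1+\theta x_1\cdots x_n$ to take finitely many values.

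## 4 Features

From now on the family is reversible.

### 4.1 Operations

Write $\mathcal P_S$ for $\bar M_G$, where $G$ is any complete graph over $S$. A conditional density $k(x_A|x_B)$ is *admissible* if it is a conditional density of a member of $\mathcal P_{A\cup B}$.

**Lemma 1**

(i) Marginals of members of $\mathcal P_S$ belong to the respective classes $\mathcal P_B$. Strictly positive $L^1$-limits of members of $\mathcal P_S$ belong to $\mathcal P_S$.

(ii) If $q\in\mathcal P_S$, $B\subseteq S$, $A\cap S=\emptyset$ and $k(x_A|x_B)$ is admissible, then $qk\in\mathcal P_{S\cup A}$.

(iii) $\bar M_G$ consists of the products of admissible densities $k(x_a|x_{pa_G(a)})$. In particular, $\bar M_G\subseteq\mathcal P_N$.

*Proof.* The claim about limits holds by definition. Let $p\in\mathcal P_{A\cup B}$. By reversibility, $p$ is a limit of densities $p_j$ from the model of a complete graph in which $B$ comes first. Their marginals on $B$ lie in a complete model over $B$, which gives (i).

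By positivity, $p_j(x_A|x_B)\to p(x_A|x_B)$ almost everywhere along a subsequence. Take $q_j$ in a complete model over $S$ with $q_j\to q$ almost everywhere. By (F3), $q_j\,p_j(x_A|x_B)$ lies in a complete model over $S\cup A$. Scheffé's lemma gives (ii).

The same approximation shows that products of admissible densities lie in $\bar M_G$. Conversely, $\bar M_G\subseteq\mathcal P_N$ by (F3), and factorization according to $G$ passes to strictly positive limits. □

So we may attach nodes, reverse arrows by Bayes' rule, sum out variables and take limits. We shall do this without further comment.

### 4.2 The tangent space

In the rest of Section 4 the family is also regular. Fix a type and take its $\nu$ as the reference measure, so that $\nu\otimes\nu$ has density $1$. Let $T\subset L^2(\nu\otimes\nu)$ be the finite-dimensional space of scores of the curves $t\mapsto p_{t\theta}$.

**Lemma 2** Let $q_j\ne q_j'$ be members of $\mathcal P_{\{a,b\}}$ that both tend to $1$ in $L^1$. Then a subsequence of $(q_j-q_j')/\|q_j-q_j'\|_1$ converges in $L^1$ to an element of $T$.

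*Proof.* A small closed ball of parameters has a compact image, which contains a neighbourhood of $1$ in $M_{a\to b}$. Hence, for large $j$, $q_j=p_{\theta_j}$ and $q_j'=p_{\theta_j'}$ with $\theta_j,\theta_j'\to0$. Along a subsequence the directions of $\theta_j-\theta_j'$ converge. Then $(\sqrt{q_j}-\sqrt{q_j'})/|\theta_j-\theta_j'|\to g/2$ in $L^2$, for some non-zero $g\in T$. Multiply by $\sqrt{q_j}+\sqrt{q_j'}$, which tends to $2$ in $L^2$, and normalize. □

The next lemma transfers information from larger networks to $T$.

**Lemma 3** Let $p_t(x,y)\in\mathcal P_{\{a\}\cup B}$ be a smooth curve that starts at $\nu\otimes\mu$ and has score $g$. Then $T$ contains

$$\Gamma(x,x')=\int g^\circ(x,y)\,g^\circ(x',y)\,d\mu(y).$$

*Proof.* Take densities with respect to $\nu\otimes\mu$, and let $\alpha_t(x)$ and $\beta_t(y)$ be the marginals. By (A),

$$r_t=(\sqrt{p_t}-\sqrt{\alpha_t\beta_t})/t\ \to\ g^\circ/2\quad\text{in }L^2 .$$

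By Lemma 1, the class $\mathcal P$ for two variables of the type contains $\alpha_t\otimes\alpha_t$ and

$$q_t(x,x')=\int p_t(x,y)\,p_t(x',y)\,\beta_t(y)^{-1}d\mu(y).$$

We have $q_t-\alpha_t\otimes\alpha_t=t^2\int A_t(x,y)A_t(x',y)\,d\mu(y)$, where

$$A_t=\frac{p_t-\alpha_t\beta_t}{t\sqrt{\beta_t}}=2r_t\sqrt{\alpha_t}+\frac{t\,r_t^2}{\sqrt{\beta_t}} .$$

Use the norm $\|A\|_*^2=\int(\int|A|\,d\nu)^2d\mu$. The first term tends to $g^\circ$ in this norm, by the Cauchy–Schwarz inequality.

For the second term, put $n_t(y)=\|r_t(\cdot,y)\|_{L^2(\nu)}$. The $L^1(\nu)$-norm of the term is $n_t\cdot(|t|n_t/\sqrt{\beta_t})$. The factor in brackets is at most $2$ and tends to $0$ in measure, while $n_t$ converges in $L^2(\mu)$. Thus $\|A_t-g^\circ\|_*\to0$.

It follows that $(q_t-\alpha_t\otimes\alpha_t)/t^2\to\Gamma$ in $L^1$. Lemma 2 gives $\Gamma\in T$. □

### 4.3 Readable functions

Call a function $f$ of one variable, with values in $\mathbb R^d$, *readable* if there are admissible densities $k_t(y|x)$ of one child such that $\nu(x)k_t(y|x)$ is a smooth curve starting at a product $\nu\otimes\mu$, with score $f(x)\cdot e(y)$. Here $e$ is a vector of centred orthonormal functions in $L^2(\mu)$. Multiples of a readable function are readable.

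**Lemma 4** Each type has a readable function $f$ whose coordinates are centred and linearly independent, and whose span $V$ has the following property. In the situation of Lemma 3, $g^\circ(\cdot,y)\in V$ for almost all $y$.

*Proof.* Let $T^+$ be the set of symmetric positive semidefinite kernels in $T$ with zero marginals. We regard them as compact operators on $L^2(\nu)$.

If $\Gamma\in T^+$, then Lemma 3, applied to a curve with score $\Gamma$, gives $\Gamma^2\in T^+$. The operators $\Gamma,\Gamma^2,\Gamma^4,\dots$ are therefore linearly dependent. So $\Gamma$ has finite spectrum, and hence finite rank.

Let $\Gamma_*$ be the sum of a maximal linearly independent subset of $T^+$. Its range $V$ is finite-dimensional and contains the range of every member of $T^+$. The kernel in Lemma 3 lies in $T^+$, and its range has the same closure as the range of the operator with kernel $g^\circ$. This gives the stated property.

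Write $\Gamma_*(x,y)=f(x)\cdot e(y)$, where $e$ is an orthonormal basis of $V$. Let $p_t$ have score $\Gamma_*$ and first marginal $\alpha_t$, and put $k_t=p_t/\alpha_t$. By (A),

$$\|\sqrt{k_t}-\sqrt{p_t}\|_2=\|1-\sqrt{\alpha_t}\|_2=o(t).$$

So $f$ is readable. □

We call $f$ the *feature* of the type.

## 5 Gates

This section does not use regularity. Let $B$ be a finite set of variables with readable functions $f_b$, and take the corresponding measures $\nu$ as reference measures. Let $F(w)=(f_b(w_b))_{b\in B}\in\mathbb R^d$. For $p\in\mathcal P_B$ and $u\in\mathbb R^d$ put

$$L(u,w)=e^{u\cdot F(w)-|F(w)|^2/2},\qquad \psi(u)=\ln\int L(u,\cdot)\,p,\qquad \pi_u=p\,L(u,\cdot)\,e^{-\psi(u)} .$$

Let $\xi$ be standard Gaussian. Then $\pi_u$ is the posterior density of $w$ after observing $F(w)+\xi=u$. The *gate* with prior $p$, and its mean output, are

$$\gamma_u=E\,\pi_{u+\xi},\qquad \sigma(u)=\int F\gamma_u=E\,\nabla\psi(u+\xi).$$

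Choose $R$ so that $|F|\le R$ with $p$-probability at least $1/2$. Then $\int e^{|F-u|^2/2}\pi_u\le2e^{(|u|+R)^2/2}$, and Jensen's inequality gives

$$\int|F|^2\pi_u\le \text{const}\cdot(1+|u|^2).\tag{1}$$

In particular, $\nabla\psi$ and $\sigma$ grow at most linearly.

**Lemma 5** Let $x_1,\dots,x_r$ be the values of $r$ disjoint copies of $B$, and let $c_1,\dots,c_r\in\mathbb R$. Put $u(x)=\sum_ic_iF(x_i)$. Then $\gamma_{u(x)}(w)$ is an admissible conditional density of $w$ given $x$.

*Proof.* Let $m$ be a multiple of $r$. Start from $p$ and give each $b\in B$ a set of $m$ conditionally independent children with density $k_{1/\sqrt m}$. Write $y$ for the values of all the children, and take their densities with respect to the product $P_0$ of the measures $\mu$. Let $\Lambda_m(w,y)$ be the density of $y$ given $w$. The posterior density $\pi^{(m)}_y\propto p\,\Lambda_m(\cdot,y)$ is admissible. Let $\xi_m\in\mathbb R^d$ have as its $b$-th block $m^{-1/2}$ times the sum of $e$ over the children of $b$.

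Passing to a subsequence of $m$, we may assume that for almost all $x$

$$\sqrt m\,\Big(\sqrt{k_{c/\sqrt m}(\cdot|x)}-1\Big)\to c\,f_b(x)\cdot e/2\quad\text{in }L^2(\mu),$$

for every $b$ and every $c\in\{1,rc_1,\dots,rc_r\}$.

By (B), for almost all $w$, we have $\Lambda_m(w,y)-L(\xi_m,w)\to0$ in $P_0$-probability. The variables $\Lambda_m(w,\cdot)$ are non-negative with mean one, and their limit in distribution has mean one. They are therefore uniformly integrable. Since $L(u,w)\le e^{|u|^2/2}$, dominated convergence in $w$ gives, for every $R'$,

$$E_{P_0}\Big[\mathbf 1_{|\xi_m|\le R'}\int|\Lambda_m(\cdot,y)-L(\xi_m,\cdot)|\,p\Big]\to0 .$$

The sequence $\xi_m$ is tight and $\psi$ is continuous. Hence

$$\|\pi^{(m)}_y-\pi_{\xi_m}\|_1\to0\quad\text{in $P_0$-probability.}\tag{2}$$

Now build a second network. Let all the variables in $x_1,\dots,x_r$ be independent with distributions $\nu$. Split the children of each $b$ into $r$ equal groups, and draw the $i$-th group from $k_{rc_i/\sqrt m}(\cdot|x_{i,b})$. Then draw $w$ from $\pi^{(m)}_y$ and sum out $y$.

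Fix $x$ outside a null set. By (B), the law of $y$ is contiguous to $P_0$, so (2) remains valid under it. Again by (B), $\xi_m$ converges in distribution to $u(x)+\xi$. The map $u\mapsto\pi_u$ is bounded and continuous in $L^1$. So the density of $w$ given $x$ tends to $\gamma_{u(x)}$ in $L^1$. This limit is strictly positive, and Lemma 1 applies. □

Take $B$ to be one variable, with prior $\nu$ and readable function $tf$, and take $r=c_1=1$. Denote the resulting admissible density by $C_t(x'|x)$. It measures $tf(x)+\xi$ and draws $x'$ from the posterior.

**Lemma 6** Let $q$ be any density of finitely many variables with readable functions. Pass each variable through its $C_t$. As $t\to\infty$ through the square roots of integers, the resulting density tends in $L^1$ to $E[q|F]$, the expectation being under the product of the measures $\nu$.

*Proof.* For one variable, $C_t$ maps $\varphi\in L^1(\nu)$ to $E\big[E[\varphi|tf+\xi]\,\big|\,x\big]$. If $t^2=j$, observing $tf+\xi$ is equivalent to observing $f+\xi_1,\dots,f+\xi_j$. The infinite sequence of these observations determines $f$. By martingale convergence, $C_t\varphi\to E[\varphi|f]$ in $L^1$. The general case follows because the operators are contractions and sums of product functions are dense. □

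## 6 Proof of the main theorem

The family is now regular, and $f_b$ is the feature of the type of $b$.

### 6.1 Features carry all dependence

**Lemma 7** Under every $p\in\mathcal P_{\{a\}\cup B}$, the variable $x_a$ is conditionally independent of $x_B$ given $f(x_a)$.

*Proof.* Consider densities $q\in\mathcal P$ of two variables of the type of $a$, with both marginals $\nu$. Put $\hat q=E[q|F]$. By Lemmas 1 and 6, $\hat q$ is also such a density.

We claim that $q=\hat q$ when $q$ is close enough to $1$. Otherwise there are $q_j\to1$ with $q_j\ne\hat q_j$, and then $\hat q_j\to1$ as well. Lemma 2 gives $g\in T$ with $\|g\|_1=1$, zero marginals and $E[g|F]=0$. Lemma 4, applied to each of the two variables, gives $g\in V\otimes V$. So $g$ is a function of $F$, a contradiction.

Now start from $\nu(x)\,p(y|x)$, where $y=x_B$, and draw $x'$ from the posterior given $y$. The density $K$ of $(x,x')$ belongs to $\mathcal P$ and has marginals $\nu$. So do its operator powers $K^m$. We have

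$$\langle\varphi,K\varphi\rangle=E\big[E[\varphi(x)|y]^2\big],\tag{3}$$

so $0\le K\le I$ on $L^2(\nu)$. Since the kernel is strictly positive, only constants are fixed by $K$. The spectral theorem gives $K^m\varphi\to\int\varphi\,d\nu$ in $L^2$, and by approximation the same holds in $L^1$. Taking $\varphi=K(x,\cdot)$ and integrating over $x$ shows that the kernels $K^m$ tend to $1$ in $L^1$.

By the claim, some $K^m$ is a function of $(f(x),f(x'))$. Given a bounded function $\chi(y)$, put $\varphi=E[\chi|x]-E[\chi|f(x)]$. Then $K^m\varphi=0$, so $K\varphi=0$ because $K$ is self-adjoint. By (3), $E[\varphi|y]=0$. Hence $E\varphi^2=E[\varphi\chi]=0$. Thus $p(y|x)$ depends on $x$ only through $f(x)$. □

### 6.2 The outputs of a gate

Fix $p\in\mathcal P_B$ and its gate. Let $\Omega=\prod_b\Omega_b\subseteq\mathbb R^d$ be the support of $F$ under the product of the measures $\nu$. It lies in no affine hyperplane. Let $U$ be the finite-dimensional space of restrictions to $\Omega$ of functions that are affine in each block separately.

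**Lemma 8** For all $u\in\mathbb R^d$ and $c\in\mathbb R$, every coordinate of the function $v\mapsto\sigma(u+cv)$, $v\in\Omega$, belongs to $U$.

*Proof.* Let the inputs $x=(x_1,\dots,x_r)$ be independent with distributions $\nu$, and draw $w$ from $\gamma_{u(x)}$. By (1), $E|F(w)|^2<\infty$.

Fix $b\in B$. Attach to $w_b$ a one-variable gate with prior $\nu$ and input $tf_b(w_b)$. Mark the objects of this second gate by primes. Thus we form $\zeta=tf_b(w_b)+\xi$ and draw $y$ from $\pi'_\zeta$.

The distributions of $(x,w,\zeta,y)$ form a smooth curve with score $f_b(w_b)\cdot\zeta$. This follows by dominated convergence, since shifting a standard Gaussian density by $v$ moves its square root by at most $|v|/2$ in $L^2$.

The densities of $(x,y)$ belong to $\mathcal P$. By (A), they form a smooth curve, which starts at a product and has score

$$h(x)\cdot\eta(y),\qquad h(x)=\sigma_b(u(x)),\qquad \eta(y)=E[\zeta|y].$$

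Here $\sigma_b$ is the $b$-th block of $\sigma$, and $\eta$ is centred.

The coordinates of $\eta$ are linearly independent. Indeed, for $v\neq0$,

$$E[(v\cdot\eta(y))(v\cdot f_b(y))]=E[(v\cdot\zeta)(v\cdot\nabla\psi'(\zeta))]>0,$$

because $\zeta$ is standard Gaussian at $t=0$ and $v\cdot\nabla\psi'$ is strictly increasing in the direction $v$.

Apply Lemma 4 to any one input variable, against all the others together with $y$. The interaction part of the score is $(h-\bar h)\cdot\eta$, where $\bar h$ is the average of $h$ over that variable. Hence every coordinate of $h$, as a function of that variable, lies in $V\oplus\mathbb R1$ for almost all values of the others.

This holds for each input variable, so the coordinates of $h$ lie in the tensor product of these spaces. By continuity, $\sigma_b(\sum_ic_iv_i)$ agrees on $\Omega^r$ with a function that is affine in each block of each $v_i$. Finally, $\Omega$ spans $\mathbb R^d$. So we may take $c_1=c$ and write $u=\sum_{i\ge2}c_iv_i$ with $v_i\in\Omega$. □

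### 6.3 The distribution of the features

Let $W_b$ be the space of vectors $\omega$ such that $\omega\cdot v$ takes finitely many values on $\Omega_b$. It depends only on the type. Define $s$ and $z$ as the orthogonal projections of $f_b$ onto $W_b$ and $W_b^\perp$. After a change on a null set, $s$ takes finitely many values. Put $W=\bigoplus_bW_b$. Since $\Omega$ is a product, $\omega\cdot v$ takes finitely many values on $\Omega$ iff $\omega\in W$.

The next proof adapts a Fourier argument from the approximation theory of neural networks (Hornik, 1991).

**Lemma 9** Under $p$, the vector $(z(w_b))_{b\in B}$ is non-degenerate Gaussian and independent of $(s(w_b))_{b\in B}$.

*Proof.* By (1), each coordinate $\sigma_j$ is a tempered distribution. We first show that its Fourier transform $\hat\sigma_j$ is supported in $W$.

Let $\omega\notin W$. Choose more than $\dim U$ points $v_l\in\Omega$ with distinct values $\omega\cdot v_l$. There are numbers $\lambda_l$, not all zero, with $\sum_l\lambda_lh(v_l)=0$ for all $h\in U$. By Lemma 8,

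$$\sum_l\lambda_l\,\sigma_j(u+cv_l)=0\qquad\text{for all }u,c .$$

So $\hat\sigma_j$ is annihilated by the smooth function $\omega'\mapsto\sum_l\lambda_le^{ic\,\omega'\cdot v_l}$. Exponentials with distinct frequencies are linearly independent, so for some $c$ this function is non-zero at $\omega$. Thus $\omega$ is outside the support.

The transform of $\sigma$ is the transform of $\nabla\psi$ multiplied by $e^{-|\omega|^2/2}$. So the transform of $\nabla\psi$ is also supported in $W$. It has finite order, and is therefore annihilated by a power of $v\cdot\omega$ for every $v\in W^\perp$. This means that $\nabla\psi$ is a polynomial on every line parallel to $W^\perp$. By (1), it is affine on these lines.

The $W$-component of $\nabla\psi(u)$ is the mean of $(s(w_b))_b$ under $\pi_u$. It is bounded, and so it is constant along $W^\perp$. Hence

$$\psi(u)=\psi_1(u_W)+\psi_2(u_{W^\perp}),$$

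where $\psi_2$ is a polynomial of degree at most two.

Now $e^\psi$ is the Laplace transform of the distribution of $F$ weighted by $e^{-|v|^2/2}$. This weighted measure is therefore the product of a measure on $W$ and a Gaussian measure on $W^\perp$. The Gaussian factor is non-degenerate because $p>0$ and $\Omega$ lies in no affine hyperplane. Removing the weight preserves the product form. It leaves on $W^\perp$ an integrable density which is the exponential of a quadratic, that is, a Gaussian density. □

*Proof of Theorem 1.* Let $p\in\bar M_G\subseteq\mathcal P_N$. Lemma 9 gives (a) and (b). The pair $(s,z)$ is equivalent to $f$. For bounded functions $\varphi_a$ and $\chi$, Lemma 7 lets us replace the factors $\varphi_a(x_a)$ in $E[\chi(F)\prod_a\varphi_a(x_a)]$, one at a time, by $E[\varphi_a|f(x_a)]$. This is (c). □

## 7 Particular sample spaces

Let the family be regular and reversible. Call a type *discrete* if its sample space is countable. Call it *continuous* if its sample space is a connected Polish space, $\nu$ has full support, and the scores in $T$ are continuous.

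**Corollary 2**

(i) A discrete variable interacts with the others only through a fixed partition of its values into finitely many classes.

(ii) For a continuous variable, $s$ is constant and $z$ is continuous. If its sample space is compact, the variable is independent of all the others in every model.

(iii) In every model, the discrete variables are jointly independent of the continuous ones.

*Proof.* A non-degenerate Gaussian distribution of positive dimension has no atoms, which gives (i).

For a continuous type, $V$ is spanned by sections of the continuous kernel $\Gamma_*$, so $f$ has a continuous version. Then $s$ is continuous and takes values in a finite set almost everywhere, hence everywhere. By connectedness it is constant. On a compact space $z$ is bounded, so it has dimension zero. This gives (ii).

Part (iii) follows from (i), (ii) and Theorem 1. □

Part (ii) covers data on a circle or a sphere. Part (iii) concerns mixed data. In the usual conditional Gaussian networks (Lauritzen and Wermuth, 1989), arrows may not lead from continuous to discrete variables. By (iii), no regular family can let the two kinds of variables interact and still respect Markov equivalence.

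On an interval the models can be listed exactly.

**Corollary 3** Let a continuous type have an interval as its sample space and continuously differentiable scores. Then $z$ has dimension at most one. If $z$ is one-to-one, then in the coordinates $z(x_a)$ the models $\bar M_G$ over variables of this type are exactly the linear Gaussian networks. The intercepts are either all free or all zero.

*Proof.* The map $z=f$ is continuously differentiable. In dimension at least two its image would be a null set, contrary to Theorem 1(a).

Suppose $z$ is one-to-one, and scale it to be standard Gaussian under $\nu$. By Theorem 1, admissible densities are linear Gaussian regressions. The gate for $tz$ with prior $\nu$ and input $u$ has mean $tu/(1+t^2)$ and variance $(1+2t^2)/(1+t^2)^2$. By Lemma 5, regressions with arbitrary coefficients, zero intercept and arbitrarily small variance are admissible. An extra independent parent, summed out, raises the variance to any larger value.

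If every member of $\mathcal P_{\{a\}}$ is centred, then all intercepts vanish. Otherwise, use many independent non-centred variables as extra parents. A multiple of their average gives any intercept in the limit. Lemma 1(iii) finishes the proof. □

## 8 Families of unrestricted dimension

*Proof of Theorem 2.* The function $f$ is readable, so Section 5 applies. Let $\sigma$ be the mean output of the one-variable gate with prior $\nu$. It is real analytic, being a Gaussian convolution of a function of linear growth.

Gaussian convolution is injective on such functions. If $\sigma$ were affine, then $\psi$ would be quadratic and $f$ would be constant or Gaussian. So $\sigma^{(j)}(0)\ne0$ for some $j\ge2$. Similarly, $\sigma$ is odd only if the distribution of $f$ is symmetric about zero.

Let $x=(x_1,\dots,x_n)$ be independent inputs with distribution $\nu$. Call a function $h(x)$ *computable* if, for every $\varepsilon>0$, some member of $\mathcal P$ extending the distribution of $x$ has a linear combination $\ell=\sum_ic_if(w_i)$ with

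$$\Pr(|\ell-h(x)|>\varepsilon)<\varepsilon .$$

The $w_i$ may be any variables of the given type in that network, including the inputs.

Computable functions form a vector space, because two networks can be attached to the same inputs. This space contains each $f(x_i)$ and is closed under convergence in probability. It is also closed under $h\mapsto\sigma(h)$. To see this, attach many conditionally independent gates with input $\ell$ and average $f$ over their outputs.

As in (Leshno et al., 1993), difference quotients of $c\mapsto\sigma(ch)$ at $c=0$ show that $\sigma^{(i)}(0)h^i$ is computable whenever $h$ is. So the space is closed under $j$-th powers and, by polarization, under products of $j$ members. It therefore contains $h\,P(h^{j-1})$ for every polynomial $P$. Letting $P$ approximate $v\mapsto|v|^{2/(j-1)}$ locally uniformly gives $h^3$. Hence the space is closed under triple products, and it contains all odd polynomials in $f(x_1),\dots,f(x_n)$. In the symmetric case it follows that all odd measurable functions of these arguments are computable.

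In the other case, $\sigma^{(i)}(0)\ne0$ for some even $i\geq 0$. The function $\tanh f(x_1)$ is a limit of odd polynomials, so its $i$-th power is computable. Averaging such powers over many additional inputs gives a positive constant. With constants and triple products we obtain all polynomials, and hence all measurable functions of $f(x_1),\dots,f(x_n)$.

Now let $q$ be one of the densities in the statement, and let $\lambda$ be the distribution of $F$ under $q$. The standardized sum of the $f(x_i)$ tends in distribution to a Gaussian variable. So vector-valued step functions of this sum have distributions that approximate $\lambda$ weakly. In the symmetric case $\lambda$ is symmetric, and the step functions can be taken odd.

In either case, there are networks with linear combinations $(\ell_b)_{b\in N}$ whose joint distributions tend weakly to $\lambda$. Feed $t\ell_b$ into a gate for $tf$, for each $b$, and sum out everything except the outputs. The map $u\mapsto\gamma_u$ is bounded and continuous in $L^1$. So the output densities tend to the density obtained by passing $q$ through $C_t$ in each coordinate. That density therefore belongs to $\mathcal P_N$. By Lemma 6 it tends to $q$ as $t\to\infty$, so $q\in\mathcal P_N$. □

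## Conclusions

Among regular families satisfying (F1)–(F3), essential graphs and standard imsets describe the statistical models only when all dependence is multinomial or linear Gaussian, with no interaction between the two. For every other such family, some distribution in the model of one graph lies at positive distance from the model of an equivalent graph.

The theorems do not say for which pair of graphs this happens, or how many variables are needed for a given family. We have also not listed the reversible subfamilies in general, such as tables invariant under a common permutation of the values. Families that are singular at independence are covered only as far as Theorem 2 applies to them. These questions remain open.

## References

S. A. Andersson, D. Madigan and M. D. Perlman. 1997. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25.

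O. Barndorff-Nielsen. 1978. *Information and Exponential Families in Statistical Theory*. Wiley.

A. P. Dawid and S. L. Lauritzen. 1993. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics*, 21.

D. Geiger and D. Heckerman. 2002. Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Annals of Statistics*, 30.

D. Heckerman and D. Geiger. 1995. Likelihoods and parameter priors for Bayesian networks. Microsoft Research technical report; arXiv:2105.06241.

K. Hornik. 1991. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 4.

P. O. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf. 2009. Nonlinear causal discovery with additive noise models. In *Advances in Neural Information Processing Systems 21*.

S. L. Lauritzen and N. Wermuth. 1989. Graphical models for associations between variables, some of which are qualitative and some quantitative. *Annals of Statistics*, 17.

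L. Le Cam and G. L. Yang. 1988. On the preservation of local asymptotic normality under information loss. *Annals of Statistics*, 16.

M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. 1993. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6.

G. Park and G. Raskutti. 2015. Learning large-scale Poisson DAG models based on overdispersion scoring. In *Advances in Neural Information Processing Systems 28*.

J. Peters, J. Mooij, D. Janzing and B. Schölkopf. 2014. Causal discovery with continuous additive noise models. *Journal of Machine Learning Research*, 15.

S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. 2006. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7.

M. Studený. 2005. *Probabilistic Conditional Independence Structures*. Springer.

M. Studený and J. Vomlel. 2004. Transition between graphical and algebraic representatives of Bayesian network models. In *Proceedings of the 2nd European Workshop on Probabilistic Graphical Models*.

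A. W. van der Vaart and J. A. Wellner. 1996. *Weak Convergence and Empirical Processes*. Springer.

K. Zhang and A. Hyvärinen. 2009. On the identifiability of the post-nonlinear causal model. In *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence*.
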